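# Learning safe policies when some experts are wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wu, Precup and Cai showed that polynomially many calls to an MDP solver suffice to find a maxmin policy against all rewards consistent with a group of experts. Their guarantee needs every expert to be right. We determine how far this assumption can be relaxed. Suppose that there are $k$ features, that up to $f$ experts are faulty, and that the learner only has to match the maxmin value for $f+g$ faults. Up to polynomial factors, the worst-case number of solver calls is
$$\binom{k+f+g}{k}\Big/\binom{k+g}{k}.$$
The lower bound is unconditional, and random sampling attains it. Access to the full MDPs does not remove the barrier: the problem remains NP-hard under randomized reductions when $g\ge k^{1-\eta}f$, for every fixed $\eta>0$.

## 1 Introduction

An agent that optimizes a misspecified reward can do harm that its designer never considered. Huang, Wu, Precup and Cai [14] address this through *maxmin learning*. Each expert demonstration rules out the rewards under which the expert would be far from optimal, and the agent plans for the worst reward that remains. Their Theorem 1 solves this problem in polynomial time, for any number of experts, using only an MDP solver.

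The resulting policy is safe as long as the true reward has not been ruled out, and one careless expert can rule it out. An expert who walks through a hazard tells the agent that the hazard is harmless, and further demonstrations cannot undo this. The natural repair is to keep every reward that is rejected by at most $f$ experts. We ask whether the polynomial-time guarantee survives this repair. We also allow the learner some slack: it must be safe against $f$ faults, but it is compared only with the best policy for $f+g$ faults.

Our first result (Theorem 1) is that, up to a factor polynomial in $f$, every learner needs
$$\Gamma(k,f,g)=\binom{k+f+g}{k}\Big/\binom{k+g}{k}$$
solver calls. This holds for randomized learners with constant additive error. It holds even when all experts act in one deterministic MDP of polynomial size and the faulty fraction is arbitrarily small. Theorem 2 gives a matching algorithm for every $k$, $f$ and $g$.

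Without slack, the cost is $\binom{k+f}{k}$, so the guarantee of [14] extends only when $k$ or $f$ is bounded. When $k$ and $f$ both grow faster than $\log(kf)$, polynomially many calls suffice if and only if $g=\Omega(kf/\log(kf))$. An efficient learner must therefore give up nearly $k$ correct experts for each faulty one.

One might hope to do better by reading the MDPs. Theorem 3 shows that, under standard assumptions, this does not help. The ratio $g/f$ cannot be reduced to $k^{1-\eta}$ in polynomial time, and the running time $\Gamma$ cannot be reduced to $\Gamma^{1-\eta}$.

### 1.1 Related Work

Unreliable experts have been studied in preference-based learning [13] and imitation learning [18]. That work concerns what can be learned from noisy feedback. We study the cost of planning against every reward that remains possible.

The adversary's problem here is optimization with few violated constraints. Matoušek [17] solves it by enumerating bases, and the quantity $\binom{k+f}{k}$ appears in Clarkson's bound on local minima of arrangements [8]. Approximation by subsampling was used by Kearns and Li [15], Berman and Karpinski [4], and Aronov and Har-Peled [2]. Our algorithm combines that idea with the sharp sampling analysis of Gärtner and Welzl [11] and Campi and Garatti [6]. Our main contribution is to show that this approach is optimal.

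For explicit linear systems, minimizing the number of violated constraints is hard to approximate within $2^{\log^{1-\eta}k}$ [1, 3], and the exact fitting problem is W[1]-hard in the dimension [7]. These bounds are conditional and leave the tradeoff open. Hiding a small set from queries to larger sets is a standard oracle argument; see Esmer et al. [10]. Part (b) of Theorem 1 adapts it. To reach $\Gamma$ in part (a), we hide a multiset whose multiplicities are the orders of magnitude of the reward weights.

Theorem 3 goes through the minimum monotone satisfying assignment problem [9]. It borrows two ideas. Umans [19] encodes assignments as small sets so that a much larger set contains few of them. Marx [16] uses perfect hashing to simulate general computation in a monotone circuit. We prove the quantitative version that we need.

**Paper Organization:** Section 2 recalls the model, and Section 3 adds faulty experts. Section 4 proves the matching bounds on solver calls. Section 5 treats explicit MDPs. Two lemmas are proved in the supplementary material.

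## 2 Preliminary

We use the model of [14]. An MDP has finitely many states and actions, an initial distribution, a discount factor $\gamma<1$, and state features $\phi(s)\in[0,1]^k$. Weights $w\in[-1,1]^k$ define the reward $w\cdot\phi(s)$. A policy $\pi$ has value $w\cdot\Psi(\pi)$, where $\Psi(\pi)=\mathbb E[\sum_{\tau\ge0}\gamma^\tau\phi(s_\tau)]$. The agent acts in a *test MDP*, whose vectors $\Psi(\pi)$ form a polytope $P_F$. All data are rational, and "polynomial" refers to the bit complexity of the whole instance.

**MDP solver.** Given $w$, a solver returns a policy $\pi$ that is optimal from the initial distribution, together with $\Psi(\pi)$. A *black-box learner* accesses transitions only through solvers, and must work with any valid solvers. It knows the experts' policies, feature vectors and tolerances, and an upper bound on the bit complexity.

**Experts.** Expert $i\in[m]$ follows a policy with feature vector $\mu_i$ in an MDP $M_i$, and has tolerance $\epsilon_i\ge0$. Let
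$$K_i=\{w\in[-1,1]^k:\ w\cdot\mu_i\ge w\cdot\Psi(\pi)-\epsilon_i\text{ for every policy }\pi\text{ of }M_i\}.$$
This polytope contains $0$. We say that expert $i$ *rejects* $w$ if $w\notin K_i$.

**Separation Oracles.** We use two known results.

**Fact 1** ([12, Chapter 6]). *Suppose a polytope is defined by inequalities of known bounded bit size and has a separation oracle. In oracle-polynomial time, one can either certify that it is empty or find the lexicographically smallest minimizer of a given linear function over it.*

**Fact 2** ([14, Algorithm 1 and Lemmas 2–4]). *One solver call implements a separation oracle for $K_i$. With a solver, one can in polynomial time separate over $P_F$, and turn any rational $\mu\in P_F$ into a mixture of policies with feature vector $\mu$. These polytopes are defined by inequalities of polynomial bit size.*

## 3 Consistent Rewards with Faulty Experts

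Let $P_R^{(h)}$ be the set of weights in $[-1,1]^k$ rejected by at most $h$ experts. It is a finite union of polytopes and need not be convex. Define
$$V_h(\mu)=\min_{w\in P_R^{(h)}}w\cdot\mu,\qquad V_h^*=\max_{\mu\in P_F}V_h(\mu).$$
If at most $f$ experts reject the true weights, then $\pi$ has true value at least $V_f(\Psi(\pi))$.

**Definition 1.** A policy $\pi$ is *$(f,g)$-maxmin with error $\delta$* if $V_f(\Psi(\pi))\ge V_{f+g}^*-\delta$.

The case $f=g=0$ is the problem of [14]. From now on $f\ge1$, $g\ge0$ and $f+g\le m$. We record that
$$\Gamma=\prod_{i=1}^k\Big(1+\frac f{g+i}\Big)=\prod_{j=1}^f\Big(1+\frac k{g+j}\Big),\qquad \frac{kf}{k+f+g}\le\ln\Gamma\le\frac{kf}{g+1}.\tag{1}$$

**A Test MDP with One Decision.** Both lower bounds use the same test MDP. Call the first $k-2$ features *terrains*, feature $k-1$ the *hazard*, and feature $k$ the *detour*. We work with the costs $x_i=-w_i$ of the terrains and $u=-w_{k-1}$ of the hazard. The detour feature is zero in every expert's MDP.

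From a start state with zero features, the agent either crosses the hazard or takes the detour. These actions lead to absorbing states with features $\frac{1-\gamma}{\gamma}e_{k-1}$ and $\frac{1-\gamma}{2\gamma}e_k$, where $\gamma\ge1/2$. A policy that crosses with probability $\rho$ has feature vector $\rho e_{k-1}+\frac{1-\rho}2e_k$. Let $U_h\in[0,1]$ be the maximum of $u$ over $P_R^{(h)}$.

**Lemma 1.** *Consider an $(f,g)$-maxmin policy with error $1/5$. If $U_{f+g}<1/20$, then $\rho>1/2$. If $U_f=1$, then $\rho<1/2$.*

*Proof.* No expert constrains $w_k$, so the policy has $V_h=-\rho U_h-(1-\rho)/2$. In the first case, crossing shows that $V_{f+g}^*>-1/20$. Hence $V_f>-1/4$, which forces $\rho>1/2$. In the second case, the detour shows that $V_{f+g}^*\ge-1/2$. Hence $-(1+\rho)/2\ge-7/10$, so $\rho\le2/5$. $\square$

## 4 Tolerating Faults using an MDP Solver

In this section we determine the number of solver calls. We first prove the lower bound and then give an algorithm that meets it.

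### 4.1 The Lower Bound

**Theorem 1.** *Let $k\ge4$. Suppose a black-box learner makes at most $T$ solver calls on instances with $k$ features and $m$ experts, and outputs an $(f,g)$-maxmin policy with error $1/5$ with probability at least $2/3$.*

*(a) If $m\ge kf+g$, then*
$$T\ge\frac{\Gamma(k,f,g)}{3(f+1)^4}.$$

*(b) If $m\ge k+3(f+g)$, then $T\ge\frac16\,2^{kf/(4(k+f+g))}$, even if every tolerance is $1/(40k)$.*

*Both bounds hold when the test MDP is known and all experts share one tolerance and one deterministic MDP of bit complexity $\mathrm{poly}(k,f,g)$.*

The plan is to let the experts cross the hazard although many routes avoid it. Some experts also touch a terrain, which bounds that terrain's cost. Discarding experts loosens these bounds, one order of magnitude at a time. If all routes are open, every way of discarding $f+g$ experts leaves a cheap route, so the hazard must be harmless. Closing a small hidden family of routes destroys this inference.

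**The Routes.** Fix integers $q,t\ge1$. Put $d=k-2$, $b=20k$ and $r=\lfloor(f+g)/t\rfloor$, and let
$$\beta_j=b^{\,q-1-j}\ \ (0\le j<q),\qquad\beta_q=0,\qquad Y=\{y\in\{0,\dots,q\}^d:|y|\le r\}.$$
Here $|y|$ is the sum of the coordinates. The MDP $M_\circ$ has the following routes.

| Route | Cost |
|---|---|
| main | $u$ |
| side $(i,j)$, for $i\in[d]$ and $0\le j<q$ | $u+\beta_jx_i$ |
| $y\in Y$, with the hazard exit | $u+\sum_i\beta_{y_i}x_i$ |
| $y\in Y$, with the free exit | $\sum_i\beta_{y_i}x_i$ |

For $z\in\{0,\dots,q\}^d$ with $t|z|\le f$, the MDP $M_z$ is the same except that the free exit is *closed* whenever $y\ge z$ coordinatewise. A closed free exit acts as the hazard exit.

These MDPs have a common state space of polynomial size. Each main or side route visits one state, which charges its cost, and then enters a sink. On the other routes the agent chooses $y_1,\dots,y_d$ in turn, keeping their sum at most $r$. The state after the $i$-th choice charges $\beta_{y_i}x_i$ and records $i$, $y_i$, the running sum and a flag. In $M_\circ$ the flag is always on. In $M_z$ it turns on at the first $i$ with $y_i<z_i$. The hazard exit passes through a state charging $u$. The free exit goes straight to the sink if the flag is on, and otherwise acts as the hazard exit.

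Every state other than the sink has a fixed depth $\tau\le d+1$. Set $\gamma=1-1/(2k)$ and $\lambda=b^{1-q}/2$. The feature vector of a state is $\lambda\gamma^{-\tau}$ times the coefficient vector of its charge, and the start and sink have zero features. Since $\gamma^\tau\ge1/2$, all features lie in $[0,1]$. The value of a route is $-\lambda$ times its cost. We identify each route with a fixed policy that ignores the flag.

**The Experts.** Each side route is followed by $t$ experts, and the main route by at least $f+g+1$ experts. All tolerances equal $\lambda/b=b^{-q}/2$. Thus an expert rejects $w$ exactly when its route costs more than $1/b$ above the cheapest route. The learner's input is the same for $M_\circ$ and every $M_z$.

**Lemma 2.** *For $M_\circ$ we have $U_{f+g}<1/20$. For every $M_z$ we have $U_f=1$.*

*Proof.* Consider $M_\circ$ and any $w\in P_R^{(f+g)}$. Let $y_i$ be the least $j\in\{0,\dots,q\}$ with $\beta_jx_i\le1/b$. Comparison with the main route shows that the experts on side routes $(i,j)$ with $j<y_i$ reject $w$. Hence $t|y|\le f+g$, so $y\in Y$. With the free exit, this route costs at most $d/b$. Some expert on the main route accepts $w$, so $u\le(d+1)/b<1/20$.

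For $M_z$, take $u=1$ and $x_i=b^{\,z_i-q}$. Every route through the hazard costs at least $1$. A route with an open free exit has $y_i<z_i$ for some $i$, so it costs at least $\beta_{y_i}x_i=b^{\,z_i-1-y_i}\ge1$. The main route is therefore optimal. Side route $(i,j)$ exceeds it by $b^{\,z_i-1-j}$, which is at most $1/b$ when $j\ge z_i$. At most $t|z|\le f$ experts reject these weights. $\square$

**Lemma 3.** *Let $Z$ be a nonempty set of admissible vectors $z$. If every $y\in Y$ satisfies $y\ge z$ for at most a fraction $\sigma$ of $Z$, then $T\ge1/(3\sigma)$.*

*Proof.* Fix a deterministic solver for $M_\circ$ that returns routes. Every feature vector attainable in $M_z$ is attainable in $M_\circ$. So an answer of this solver is also a valid answer for $M_z$, unless it uses a closed exit. Let the solver for $M_z$ give the same answer whenever that answer uses no closed exit.

Fix the learner's random bits and run it on $M_\circ$. It receives at most $T$ routes. For uniformly random $z\in Z$, the probability that any of them uses an exit closed in $M_z$ is at most $T\sigma$. If none does, the run on $M_z$ is identical.

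By Lemmas 1 and 2, the event $\rho>1/2$ has probability at least $2/3$ on $M_\circ$ and at most $1/3$ on every $M_z$. Hence $T\sigma\ge1/3$. $\square$

It remains to choose $Z$. We fix both the sum of $z$ and the size of its support. For $1\le s\le\min(d,f)$, let $Z_s$ contain the nonnegative integer vectors with sum $f$ and exactly $s$ nonzero coordinates. Then $|Z_s|=\binom ds\binom{f-1}{s-1}$.

**Lemma 4.** *If $|y|\le f+g$, then at most $\binom{g+s}s$ vectors $z\in Z_s$ satisfy $z\le y$.*

*Proof.* Encode such a $z$ as a binary string. For $i=1,\dots,d$, write $y_i-z_i$ zeros, followed by a one if $z_i>0$. Given $y$, the string determines $z$: block $i$ ends after $y_i$ zeros or at its first one, whichever comes first. Every such string has exactly $s$ ones and exactly $|y|-f\le g$ zeros. $\square$

*Proof of Theorem 1:* For (a), take $t=1$ and $q=f$. There are $(k-2)f$ experts on side routes, which leaves at least $f+g+1$ for the main route. Put
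$$N_s=\binom ds\binom{f-1}{s-1}\Big/\binom{g+s}s,\qquad N=\max\{1,\max_sN_s\}.$$
Lemmas 3 and 4 give $T\ge N/3$. We have $\binom ds\big/\binom{g+s}s=\binom{d+g}{d-s}\big/\binom{d+g}d$, so Vandermonde's identity gives
$$\Gamma(d,f,g)=\sum_{s=0}^{\min(d,f)}\frac{\binom fs\binom{d+g}{d-s}}{\binom{d+g}d}=1+\sum_{s=1}^{\min(d,f)}\frac fsN_s\le(1+f^2)N.$$
By (1), $\Gamma(k,f,g)\le(1+f)^2\,\Gamma(d,f,g)$. This proves (a).

For (b), take $q=1$ and $t=\lceil2(f+g)/d\rceil$. The tolerance is $1/(40k)$, and there are $dt\le2(f+g)+d$ experts on side routes. Let $Z$ consist of the binary vectors with $s=\lfloor f/t\rfloor$ ones. Since $s\le r\le d/2$, we may take $\sigma=\binom rs/\binom ds\le2^{-s}$. Finally, $d\ge k/2$ gives $t\le4(k+f+g)/k$, so $s>kf/(4(k+f+g))-1$. $\square$

### 4.2 Sampling-Based Solution

**Theorem 2.** *Given exact polynomial-time solvers and $\xi\in(0,1/2)$, a black-box learner can find an $(f,g)$-maxmin policy with error $0$, with probability at least $1-\xi$. Its running time is $\Gamma(k,f,g)$ times a polynomial in the instance size and $\log(1/\xi)$.*

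The plan is to build an approximate adversary by trusting a random subset of the experts, and to use it inside the ellipsoid method. For $A\subseteq[m]$, let $K_A=[-1,1]^k\cap\bigcap_{i\in A}K_i$. For a fixed $\mu$, let $w_A$ be the lexicographically smallest minimizer of $\mu\cdot w$ over $K_A$. Facts 1 and 2 compute it in polynomial time.

> **Algorithm 1: Sampling Adversary**
>
> **Input:** a vector $\mu$ and a failure probability $\xi'$.
>
> 1. Set $p=k/(k+f+g)$ and $w=0$.
> 2. Repeat $\lceil(k+f+g+1)\,\Gamma\ln(1/\xi')\rceil$ times:
>    - Include each expert in $A$ independently with probability $p$, and compute $w_A$.
>    - If at most $f+g$ experts reject $w_A$ and $\mu\cdot w_A<\mu\cdot w$, set $w=w_A$.
> 3. Output $w$.

We need a version of the sampling bounds in [6, 11]. The supplementary material gives a proof that covers degenerate instances.

**Lemma 5.** *Let $G\subseteq[m]$, and let $A$ contain each member of $G$ independently with probability $p\in(0,1)$. With probability at least $\binom{k+g}kp^k(1-p)^g$, at most $g$ members of $G$ reject $w_A$.*

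**Lemma 6.** *The output of Algorithm 1 always lies in $P_R^{(f+g)}$. With probability at least $1-\xi'$, it satisfies $\mu\cdot w\le V_f(\mu)$.*

*Proof.* The first claim holds by construction. Let $w^*$ attain $V_f(\mu)$, and let $G$ be the set of experts who accept it. In one trial, $A\subseteq G$ with probability at least $(1-p)^f$. In that event $w^*\in K_A$, so $\mu\cdot w_A\le V_f(\mu)$. Apply Lemma 5 conditionally on this event. The probability that $A\subseteq G$ and $w_A\in P_R^{(f+g)}$ is at least
$$\binom{k+g}kp^k(1-p)^{f+g}=\frac1\Gamma\binom{k+f+g}kp^k(1-p)^{f+g}\ge\frac1{(k+f+g+1)\,\Gamma}.$$
The last step holds because $k$ is a mode of the binomial distribution with parameters $k+f+g$ and $p$. Independent repetition proves the claim. $\square$

We now use this adversary in the manner of the "weird separation oracle" of [5, 14].

*Proof of Theorem 2:* For a rational $\theta$, let $Q_\theta=\{\mu\in P_F:V_{f+g}(\mu)\ge\theta\}$. The set $P_R^{(f+g)}$ is a union of polytopes $K_A$, whose vertices have polynomial bit size. Hence $Q_\theta$ is defined by inequalities of polynomial bit size. For the same reason, $V_{f+g}^*$ is rational, with denominator at most a known integer $\Lambda$ of polynomial bit size.

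To *test* $\theta$, run the algorithm of Fact 1 on $Q_\theta$. Answer a query $\mu\notin P_F$ using Fact 2. For a query $\mu\in P_F$, obtain $w$ from Algorithm 1. If $\mu\cdot w<\theta$, return the inequality $\mu'\cdot w\ge\theta$, which holds for all $\mu'\in Q_\theta$. Otherwise stop and return $\mu$. Every answer given before stopping is a valid separation.

Suppose all runs of Algorithm 1 succeed. Then the test either returns $\mu\in P_F$ with $V_f(\mu)\ge\theta$, or certifies that $V_{f+g}^*<\theta$. This includes the case where Fact 1 itself returns a point of $Q_\theta$, because $V_f\ge V_{f+g}$.

Bisect the interval $[-k/(1-\gamma),1]$ using these tests. Maintain endpoints $\theta_-,\theta_+$ and a point $\mu\in P_F$ with $V_f(\mu)\ge\theta_-$ and $V_{f+g}^*<\theta_+$. Once the interval is shorter than $\Lambda^{-2}$, it contains at most one fraction with denominator at most $\Lambda$. If there is one, find it by continued fractions and test it too.

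Either $V_{f+g}^*\le\theta_-$, or $V_{f+g}^*$ is this fraction and its test returns a point. So the point obtained at the highest threshold satisfies $V_f(\mu)\ge V_{f+g}^*$. Fact 2 converts it to a policy. Algorithm 1 is run polynomially many times, so we take $\xi'$ to be $\xi$ divided by that polynomial. $\square$

## 5 Tolerating Faults with Explicit MDPs

A learner who can read the transitions of $M_z$ can recover $z$. We now show that other instances remain hard when everything is visible.

**Theorem 3.** *Suppose that*
$$1\le n\le\max\left\{\frac{kf}{48(k+f+g)},\ \ f\left\lfloor\log_2\frac k{24(f+g)}\right\rfloor\right\}.$$
*Then satisfiability of an $n$-variable CNF formula $\varphi$ reduces to finding an $(f,g)$-maxmin policy with error $1/5$, in one instance with $k$ features and explicit MDPs. The reduction takes time $\mathrm{poly}(|\varphi|,k,f,g)$ and fails with probability at most $1/16$. All experts share one MDP.*

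The randomized Exponential Time Hypothesis (ETH) excludes $2^{o(n)}$-time algorithms for 3-SAT. Its strong form (SETH) excludes time $2^{(1-\eta)n}\mathrm{poly}(|\varphi|)$ for CNF satisfiability, for every $\eta>0$.

**Corollary 1.** *Fix $\eta\in(0,1)$, and consider randomized algorithms for explicit MDPs with error $1/5$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none solves all instances with $g\ge k^{1-\eta}f$ in polynomial time.*
2. *Under randomized SETH, none solves those instances in time $\Gamma^{1-\eta}$ times a polynomial.*
3. *Under randomized ETH, none solves all instances with $g\ge kf/(\log_2k)^{1+\eta}$ in polynomial time.*

The plan is to replace the routes of Section 4.1 by a monotone circuit. Its input is the set of costly terrains, and it accepts when the agent cannot be sure of avoiding them. The supplementary material constructs the circuit.

**Lemma 7.** *Let $a,s,r,d$ be positive integers, where $d$ is a power of two and $2^{a+3}r\le d$. Given a CNF formula $\varphi$ on at most $as$ variables, one can construct in randomized time $\mathrm{poly}(|\varphi|,s,d)$ a circuit $C$ with $d$ inputs and binary AND and OR gates such that:*

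- *if $\varphi$ is satisfiable, then $C$ accepts some set of at most $s$ inputs;*
- *if $\varphi$ is unsatisfiable, then with probability at least $15/16$, $C$ rejects every set of at most $r$ inputs.*

*Proof of Theorem 3:* The hypothesis implies $k\ge48$. Let $d\ge k/3$ be the largest power of two that is at most $k-2$. We choose $a$ and $t$ as follows, and set $s=\lfloor f/t\rfloor$ and $r=\lfloor(f+g)/t\rfloor$.

- If $n$ is at most the first term of the maximum, take $a=1$ and $t=\lceil16(f+g)/d\rceil\le48(k+f+g)/k$.
- Otherwise take $t=1$ and $a=\lfloor\log_2(k/(24(f+g)))\rfloor$.

In both cases $n\le as$ and $2^{a+3}r\le d$. Let $C$ be the circuit from Lemma 7, and let $D$ be its depth. Put $\gamma=1/2$, $\lambda=4^{-D}$ and $\epsilon=\lambda/100$.

The experts' MDP has three kinds of action at its start state. The main action leads to a state with features $\lambda e_{k-1}$. Side action $i\in[d]$ leads to a state with features $\lambda e_{k-1}+e_i$. The remaining action leads to the output gate of $C$. At an AND gate the agent chooses a child, and at an OR gate a child is chosen uniformly at random. Input $i$ is a state with features $e_i$. All states with nonzero features lead to a sink, and all other features are zero.

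The main action costs $\lambda u/2$, and side action $i$ costs $(\lambda u+x_i)/2$. Let $f+g+1$ experts take the main action and $t$ experts take each side action, all with tolerance $\epsilon$. Use the test MDP of Section 3.

Suppose $C$ accepts a set $S$ with $|S|\le s$. Set $u=1$, and let $x$ be the indicator of $S$. Both children of a true AND gate are true, and at least one child of a true OR gate is true. Any policy entering the circuit therefore reaches an input in $S$ by time $D+1$ with probability at least $2^{-D}$. Its cost is at least $2^{-2D-1}=\lambda/2$. So the main action and the side actions outside $S$ are optimal. At most $ts\le f$ experts reject, and $U_f=1$.

Suppose instead that $C$ rejects every set of size at most $r$. Take $w\in P_R^{(f+g)}$ and let $S=\{i\in[d]:x_i>2\epsilon\}$. The experts taking side actions in $S$ reject $w$, so $|S|\le r$ and $C$ rejects $S$. By choosing a false child at each false AND gate, the agent surely ends at an input outside $S$, at cost at most $\epsilon$. Some expert taking the main action accepts $w$, so $\lambda u/2\le2\epsilon$. Hence $U_{f+g}\le1/25$.

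By Lemma 1, comparing $\rho$ with $1/2$ distinguishes the two cases. $\square$

*Proof of Corollary 1:* We may assume that $n$ is large. For the first two claims, take
$$k=n^{\lceil2/\eta\rceil},\qquad g=k/n,\qquad f=\big\lceil n/\lfloor\log_2(n/48)\rfloor\big\rceil.$$
Then $f\le n\le g$, so $k/(24(f+g))\ge n/48$ and Theorem 3 applies. Also $g/f\ge k/n^2\ge k^{1-\eta}$. The instance has polynomial size, and (1) gives $\Gamma\le(1+n)^f=2^{(1+o(1))n}$. Both claims follow.

For the third, take $f=n$, $k=2^{\lceil(100n)^{1/(1+\eta)}\rceil}$ and $g=\lfloor k/48\rfloor-n$. Theorem 3 applies, and $kf/(\log_2k)^{1+\eta}\le k/100\le g$. For a 3-CNF formula, the reduction takes time $2^{o(n)}$. $\square$

## 6 Discussion

Maxmin learning combines any number of correct experts efficiently. Tolerating $f$ incorrect ones multiplies the cost by $\Gamma(k,f,g)$, up to polynomial factors.

Transfer to a new environment matters for this difficulty. Suppose that $m>(k+1)f$ experts with tolerance $\epsilon$ all act in the test MDP. By the centerpoint theorem, some mixture $\mu$ of their feature vectors has more than $f$ of them in every closed halfspace containing it. For each $w\in P_R^{(f)}$, some expert who accepts $w$ then has value at most $w\cdot\mu$. This mixture is $(f,0)$-maxmin with error $\epsilon$ and needs no solver calls.

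Two questions remain open. Theorem 1(a) and Theorem 3 use tolerances that have polynomial bit size but may be exponentially small. Theorem 1(b) shows that the exponential barrier persists at tolerance $1/(40k)$, but we do not know the exact tradeoff there. We also do not know it when there are far fewer than $kf+g$ experts.

# Supplementary Material

## A Missing Proof from Section 4

*Proof of Lemma 5:* We first remove degeneracy. This step is used only in the analysis.

For small $\kappa>0$, the objective $c=\mu+(\kappa,\kappa^2,\dots,\kappa^k)$ has $w_A$ as its unique minimizer over $K_A$, for every $A\subseteq G$. This is an open condition on $c$. List the inequalities of the cube and, separately for each $i\in G$, finitely many inequalities with nonzero normals that define $K_i$. We say that $i$ *owns* the latter. Move $c$ slightly so that it lies in the span of no $k-1$ listed normals.

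Increase all right-hand sides by small generic positive amounts, so that no $k+1$ boundary hyperplanes have a common point. Write $K_i'$ and $K_A'$ for the enlarged polytopes. At a minimizer of $c$ over $K_A'$, linear programming duality expresses $-c$ as a nonnegative combination of tight normals from the cube and from $A$. By our choices, exactly $k$ normals occur, they are independent, and no other listed inequality is tight. The minimizer is therefore unique. Call it $w_A'$.

As the perturbation tends to zero, every limit point of $w_A'$ minimizes $c$ over $K_A$, so $w_A'\to w_A$. Fix a perturbation small enough that, for all $A\subseteq G$ and $i\in G$, $w_A\notin K_i$ implies $w_A'\notin K_i'$.

Let $W=\{w_A':A\subseteq G\}$. For $w\in W$, let $I(w)$ be the set of owners of its tight inequalities, and let $J(w)=\{i\in G:w\notin K_i'\}$. Then $|I(w)|\le k$, and
$$w_A'=w\quad\Longleftrightarrow\quad I(w)\subseteq A\ \text{ and }\ J(w)\cap A=\emptyset.$$
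The forward direction was shown above. Conversely, the second condition makes $w$ feasible, and the first supplies the inequalities that certify its optimality. These events partition the sample space, whatever the sampling rate. Hence
$$\sum_{w\in W}(1-\nu)^{|I(w)|}\,\nu^{|J(w)|}=1\qquad\text{for every }\nu\in(0,1).\tag{2}$$

After drawing $A$, toss coins with heads probability $p$ until $k-|I(w_A')|$ heads appear. Let $X$ be $|J(w_A')|$ plus the number of tails. For $\zeta\in(0,1)$ and $\nu=(1-p)\zeta$, equation (2) gives
$$\mathbb E[\zeta^X]=\sum_{w\in W}p^{|I(w)|}\,\nu^{|J(w)|}\Big(\frac p{1-\nu}\Big)^{k-|I(w)|}=\Big(\frac p{1-\nu}\Big)^k.$$
So $X$ is distributed as the number of tails before the $k$-th head. Thus $\Pr[X\le g]$ is the probability of at least $k$ heads in $k+g$ tosses, which is at least $\binom{k+g}kp^k(1-p)^g$. At most $X$ members of $G$ reject $w_A$. $\square$

## B Missing Proof from Section 5

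**Intuition behind Lemma 7.** We hash partial assignments to inputs of the circuit. A small input set keeps few partial assignments alive, so the circuit can search through all of them. It stores each one in a slot determined by a fingerprint. Collisions can only cause false acceptance, so we take the AND over many fingerprints.

*Proof of Lemma 7:* Pad $\varphi$ to exactly $as$ variables. Let $B=2^a$ and $N=d+4$. A *word* is a string of length at most $s$ over $\{0,\dots,B-1\}$. A word of length $\ell$ assigns the first $a\ell$ variables.

Choose a map $\chi$ from nonempty words to $[d]$ whose values are uniform and $N$-wise independent. For example, encode words in a binary field with at least $\max(2^{as+1},d)$ elements, evaluate a random polynomial of degree less than $N$, and keep $\log_2d$ bits. This map has a circuit of polynomial size. Given $S\subseteq[d]$, call a word *alive* if $\chi$ sends all its nonempty prefixes into $S$.

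**Few words are alive.** If at least $N$ nonempty words are alive, then some $N$ of them form a rooted subtree together with the empty word. To describe such a tree, list its first $N$ nodes in breadth-first order and record which children of each are present. This uses $BN$ bits with exactly $N$ ones. So there are at most $\binom{BN}N\le(eB)^N$ such trees.

For a fixed $S$ with $|S|\le r$, a fixed tree is alive with probability at most $(r/d)^N\le(8B)^{-N}$. A union bound over trees and sets gives failure probability at most $2^d(e/8)^N\le1/16$. Outside this event, every $S$ with $|S|\le r$ has at most $N$ alive words, including the empty word.

**The circuit.** By De Morgan's laws, there is a polynomial-size monotone circuit $H_{\ell,i}$ that takes the truth values of all literals under a word $\omega$ of length $\ell$ and decides whether $\chi(\omega)=i$. The formula $\varphi$ is also monotone in its literals.

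Read words as integers in base $B$. For a prime $p$, we build a circuit $C_p$ with wires $A_{\ell,\alpha}$ and $W_{\ell,\alpha,L}$. Here $0\le\ell\le s$, $\alpha\in\mathbb Z_p$, and $L$ ranges over literals of the first $a\ell$ variables. Set $A_{0,0}=1$, and $A_{0,\alpha}=0$ for $\alpha\ne0$. Let $E_\alpha$ be the set of pairs $(\alpha',c)$ of a residue and a letter with $B\alpha'+c\equiv\alpha\pmod p$. For $\ell\ge1$, define
$$W_{\ell,\alpha,L}=\bigvee_{(\alpha',c)\in E_\alpha}\big(A_{\ell-1,\alpha'}\wedge W^{c}_{\ell-1,\alpha',L}\big),$$
$$A_{\ell,\alpha}=\Big(\bigvee_{(\alpha',c)\in E_\alpha}A_{\ell-1,\alpha'}\Big)\wedge\bigvee_{i\in[d]}\big([i\in S]\wedge H_{\ell,i}(W_{\ell,\alpha})\big).$$
If $L$ concerns one of the first $a(\ell-1)$ variables, then $W^c_{\ell-1,\alpha',L}$ means $W_{\ell-1,\alpha',L}$. Otherwise it is the constant truth value that the $\ell$-th letter $c$ gives to $L$. Finally, put
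$$C_p=\bigvee_\alpha\big(A_{s,\alpha}\wedge\varphi(W_{s,\alpha})\big),$$
and let $C$ be the AND of $C_p$ over the first $as(BN)^2$ primes. Since $B\le d$, this circuit has polynomial size.

**Satisfiable formulas.** Let $\omega$ be an alive word of length $\ell$ and residue $\alpha$. By monotonicity and induction on $\ell$, we have $A_{\ell,\alpha}=1$, and $W_{\ell,\alpha,L}=1$ for every literal true under $\omega$. This holds for every $p$. If $\omega$ satisfies $\varphi$, then $C$ accepts the set of hash values of its $s$ nonempty prefixes.

**Unsatisfiable formulas.** Fix a set $S$ with at most $N$ alive words. Call a word a *candidate* if it extends an alive word by one letter. There are at most $BN$ candidates. Two distinct candidates of equal length differ by a nonzero integer of absolute value below $2^{as}$, which has fewer than $as$ prime divisors. So for one of our primes $p$, candidates of equal length have distinct residues.

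For this $p$, we claim that $A_{\ell,\alpha}=1$ implies that $W_{\ell,\alpha}$ is exactly the vector of literal values of an alive word of length $\ell$ and residue $\alpha$. This is clear for $\ell=0$. Suppose $A_{\ell,\alpha}=1$ with $\ell\ge1$. By induction, each pair $(\alpha',c)\in E_\alpha$ with $A_{\ell-1,\alpha'}=1$ gives a candidate of residue $\alpha$, and different pairs give different candidates. There is therefore exactly one such pair, and $W_{\ell,\alpha}$ holds the literal values of its candidate $\omega$. The second factor of $A_{\ell,\alpha}$ now says that $\chi(\omega)\in S$, so $\omega$ is alive.

At $\ell=s$, the claim shows that $C_p$ can accept only if some assignment satisfies $\varphi$. Hence $C$ rejects $S$.

**Removing constants.** Replace the constant $1$ by the OR of all inputs and the constant $0$ by their AND, and split large gates into binary gates. This changes nothing on nonempty proper subsets of $[d]$. The resulting circuit rejects the empty set and accepts the full set. Since $r<d$, both conclusions are preserved. $\square$
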